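\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}

\title{Set-Monotonic Condorcet Extensions for Many Agents Must Sometimes Select Half of the Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how small the choice sets of a set-monotonic social choice function can be when $n$ agents have linear preferences over $m$ alternatives. Set-monotonicity is the sufficient condition for Kelly-strategyproofness introduced by \citet{Bran15}. We show that every set-monotonic function that never discards a Condorcet winner selects at least $\lceil m/2\rceil$ alternatives at some profile, provided that $n\ge m$ is odd or $n\ge 2m+2$. This bound is attained, and a set-monotonic Condorcet extension exceeds it by at most one. In contrast, for $n\ge3$ there is a Kelly-strategyproof Condorcet extension that never selects more than $\log_2(m+1)+4$ alternatives. The threshold of one half is not tied to majority rule. A set-monotonic function that always selects at most $k$ out of at least $2k+1$ alternatives sometimes discards an alternative that is top-ranked by all but a bounded number of agents, where the (large) bound depends only on~$k$. This fails for $2k$ alternatives. Both lower bounds use only that the choice set is independent of comparisons among unchosen alternatives.
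\end{abstract}

\noindent\textbf{JEL Classification Codes:} D71, C70

\section{Introduction}

A common way around the theorem of \citet{Gibb73} and \citet{Satt75} is to let a social choice function (SCF) return a set of alternatives and to assume, following \citet{Kell77}, that an agent only manipulates if every new winner is at least as good as every old one. \citet{Bran15} gave a simple sufficient condition for this kind of strategyproofness under linear preferences. An SCF is \emph{set-monotonic} if its choice set does not change when an unchosen alternative is weakened. The top cycle, the minimal covering set, and the bipartisan set all qualify.

The price is indecisiveness. Each of these rules returns all $m$ alternatives at some profiles. This is no surprise, because anonymity and neutrality force a complete tie whenever the agents split evenly among the $m$ rotations of one ranking. But one may be willing to break ties by a fixed order of the alternatives in exchange for a short list of winners. For lists of length one, set-monotonicity is Maskin-monotonicity, and the theorem of \citet{MuSa77} leaves only dictatorships and rules with at most two outcomes. The purpose of this paper is to find out how long the list must be allowed to get.

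The following rule suggests an answer. Divide the alternatives into fixed pairs and return the majority winner of each pair, together with the leftover alternative if $m$ is odd. This rule is set-monotonic, never discards a Condorcet winner, and returns $\lceil m/2\rceil$ alternatives. We show that it cannot be improved. If the number $n$ of agents is odd and at least $m$, or is at least $2m+2$, every set-monotonic SCF that never discards a Condorcet winner returns at least $\lceil m/2\rceil$ alternatives at some profile (Theorem~\ref{thm:cond}). If Condorcet winners are to be chosen uniquely, one more alternative suffices (Proposition~\ref{pro:tight}).

Our second result removes majority rule from the hypothesis. If a set-monotonic SCF never returns more than $k$ alternatives and $m\ge 2k+1$, then it sometimes discards an alternative that is top-ranked by all but fewer than $d$ agents, where $d$ depends only on $k$ (Theorem~\ref{thm:general} and Corollary~\ref{cor:veto}). For instance, in a sufficiently large electorate, merely keeping every alternative that is top-ranked by 99\% of the agents already forces choice sets of size $m/2$. The pairing rule shows that $2k+1$ is the exact threshold. Our bound on $d$ is very large, and we do not claim that it is tight. Both theorems hold under \emph{independence of unchosen alternatives} \citep{Lasl97}, a consequence of set-monotonicity, and neither assumes anonymity, neutrality, or Pareto-optimality.

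Kelly-strategyproofness itself is far less restrictive. In the Appendix we give, for $n\ge3$, an anonymous, Pareto-optimal, and Kelly-strategyproof Condorcet extension with at most $\log_2(m+1)+4$ winners. For odd $n\ge 3m$ this is optimal up to an additive $O(\log\log m)$. Thus, the sufficient condition costs exponentially more than the property it guarantees.

\citet{Bran15} observes that set-monotonicity conflicts with decisiveness and suggests looking for inclusion-minimal Kelly-strategyproof SCFs. \citet{BrGe16} found a Kelly-strategyproof refinement of the bipartisan set by computer. Trade-offs between small choice sets and the dispersion of power are known for stronger notions of strategyproofness \citep{CaKe00,DuSc00}, and \citet{BBL22} show that Kelly-strategyproofness entails indecisiveness when preferences may contain ties. The closest quantitative result is due to \citet{BBSS18}: every \emph{stable} tournament solution selects at least half of the alternatives on average. \citet{Bran26} showed that only the bipartisan set attains this bound at every order. These results assume neutrality, depend only on the majority relation, and rely on consistency under expansion of the feasible set. Ours concern the worst case and make none of these assumptions. To our knowledge, no linear lower bound was known in this generality.

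No single profile can explain our bounds, because every profile has a set of $O(\log m)$ alternatives that weakly beats all others by majority \citep[see][]{ELS15}. We use signed measures on profiles instead. They have total mass one, yet they give mass zero to every event that could justify a small choice set. This method is modeled on the \emph{designs} used for degree lower bounds in proof complexity \citep{BCEIP98,Razb98}. The measures are built from a property of the sets that violate Hall's condition in a graph \citep{LeMa13}. The second theorem also uses a lemma of \citet{CoHe03} on products of ideals.

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be the set of agents, $A$ a set of $m\ge2$ alternatives, and $\LL$ the set of linear orders, or \emph{rankings}, on $A$. A profile is a tuple $R=(R_1,\dots,R_n)\in\LL^N$, and $x\mathrel{P_i}y$ means that agent $i$ strictly prefers $x$ to $y$. An SCF $f$ assigns a nonempty set $f(R)\subseteq A$ to every profile. Its \emph{size} is $\max_R|f(R)|$. It is \emph{anonymous} if it is invariant under permutations of the agents, and \emph{Pareto-optimal} if it never chooses an alternative to which all agents prefer the same other alternative. We fix an enumeration of $A$, to which the word ``earliest'' refers.

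For $x\ne y$, we say that $x$ \emph{beats} $y$ if more than $n/2$ agents prefer $x$ to $y$, and that $x$ \emph{weakly beats} $y$ if at least $n/2$ do. A \emph{Condorcet winner} beats all other alternatives. An SCF is \emph{Condorcet-inclusive} if $f(R)$ contains the Condorcet winner whenever there is one. It is a \emph{Condorcet extension} if $f(R)$ then contains nothing else.

\subsection{Monotonicity}

\begin{definition}
An SCF $f$ is \emph{set-monotonic} if $f(R')=f(R)$ whenever $R'$ arises from $R$ by moving an alternative outside $f(R)$ down one position in one agent's ranking. It satisfies \emph{independence of unchosen alternatives} (IUA) if $f(R')=f(R)$ whenever every agent orders every pair that intersects $f(R)$ in the same way in $R$ and $R'$.
\end{definition}

Any ranking can be turned into any other by swaps of adjacent alternatives that only reverse pairs on which the two disagree. Hence, as noted by \citet{Bran15}, a set-monotonic SCF satisfies
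\begin{equation}\label{eq:mono}
f(R')=f(R)\quad\text{if $x\mathrel{P_i}y$ implies $x\mathrel{P'_i}y$ for all $i\in N$, $x\in f(R)$, and $y\in A$.}
\end{equation}
In particular, set-monotonicity implies IUA.

\subsection{Deficient Sets}

A \emph{graph} $H$ is a set of two-element subsets of $A$, called edges. We write $H-e$ for $H\setminus\{e\}$ and $\Gamma(I)$ for the set of neighbors of the members of $I\subseteq A$. A set $I$ is \emph{deficient} in $H$ if it contains no edge and $|\Gamma(I)|<|I|$. Deficient sets are nonempty and remain deficient when edges are deleted.

For $S\subseteq A$, let $H_S$ be the graph of all pairs that intersect $S$. IUA says that the event $f(R)=S$ depends only on how the agents order the edges of $H_S$. Every set of more than $|S|$ alternatives outside $S$ is deficient in $H_S$.

Let $\ker(H)$ be the union of the inclusion-minimal deficient sets of $H$. The next lemma follows from \citet[Theorem~2.5]{LeMa13}. We include a direct proof.

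\begin{lemma}\label{lem:ker}
No edge of $H$ has both endpoints in $\ker(H)$.
\end{lemma}
\begin{proof}
Suppose an edge joins two minimal deficient sets $I$ and $I'$. Then $B=I\cap\Gamma(I')$ and $B'=I'\cap\Gamma(I)$ are nonempty, and by symmetry we may assume $|B|\le|B'|$. No member of $I\setminus B$ has a neighbor in $I'$, so $\Gamma(I\setminus B)\subseteq\Gamma(I)\setminus B'$. Therefore $|\Gamma(I\setminus B)|\le|\Gamma(I)|-|B'|<|I|-|B|$. Thus $I\setminus B$ is deficient, contradicting the minimality of $I$.
\end{proof}

\section{The Results}

We begin with Condorcet-inclusive SCFs, for which a moderate number of agents suffices.

\begin{theorem}\label{thm:cond}
Let $n$ be odd and $n\ge m$, or let $n\ge 2m+2$. Every Condorcet-inclusive SCF that satisfies IUA has size at least $\lceil m/2\rceil$. In particular, this holds for every set-monotonic Condorcet extension.
\end{theorem}
\begin{proof}
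We first realize every tournament $T$ on $A$ as the majority relation of a profile $R(T)$ in such a way that each agent's order of a pair $\{x,y\}$ depends only on how $T$ orients this pair.\footnote{That every tournament is a majority relation goes back to \citet{McGa53}. For a version with preferences that are single-peaked on a circle, see \citet{PeLa20}.}
Let $h\ge m$ be odd and identify $A$ with a subset of $\mathbb{Z}_h$. For $c\in\mathbb{Z}_h$, let $r_c(T)$ rank the alternatives by increasing cyclic distance from $c$. At most two alternatives have the same distance, and such ties are broken according to $T$. Two distinct alternatives $x$ and $y$ are equidistant from exactly one $c$, the solution of $2c=x+y$. The reflection $c\mapsto x+y-c$ exchanges the distances to $x$ and $y$, so the other $h-1$ rankings split evenly on $\{x,y\}$. Hence these $h$ rankings have majority relation $T$, with all margins equal to one. If $n$ is odd, take $h=n$. If $n$ is even, take the odd $h\in\{m,m+1\}$, use every $r_c(T)$ twice, and give the remaining agents fixed pairs of opposite rankings.

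Let $f$ be Condorcet-inclusive and satisfy IUA. For $S\subseteq A$, let $g_S(T)=1$ if $f(R(T))=S$ and $g_S(T)=0$ otherwise. By IUA, $g_S$ depends only on the orientations of the edges of $H_S$. Moreover, $g_S(T)=0$ if some $y\notin S$ beats all members of $S$ in $T$, because $y$ can then be made a Condorcet winner without reorienting any edge of $H_S$.

Next, we define a linear functional $\Lambda$ on the real functions of tournaments. For each graph $H$, fix an orientation of $H$ in which the members of $\ker(H)$ lose all their edges. This is possible by Lemma~\ref{lem:ker}. For $e\in H$, let $t^H_e(T)\in\{0,1\}$ indicate whether $T$ orients $e$ in this way, and let $p_H=\prod_{e\in H}t^H_e$. If we fix one indicator variable $u_e$ for each pair $e$, then $p_H$ equals $\pm\prod_{e\in H}u_e$ plus a linear combination of products over proper subsets of $H$. The functions $p_H$ therefore form a basis, with $p_\emptyset=1$. Let
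\[
\Lambda(1)=1\qquad\text{and}\qquad\Lambda(p_H)=0\quad\text{for all }H\ne\emptyset.
\]

\emph{Claim.} Let $I$ be deficient in $H$. Let $g$ depend only on the edges of $H$ and vanish whenever some $y\in I$ beats all its neighbors in $H$. Then $\Lambda(g)=0$.

We use induction on $|H|$. Replacing $I$ by a minimal deficient subset, we may assume $I\subseteq\ker(H)$. Write
\[
g=\sum_{F\subseteq H}c_F\prod_{e\in F}t^H_e.
\]
An alternative $y\in I$ beats all its neighbors if and only if $t^H_e=0$ for all $e\in H$ containing $y$. Thus $c_F=0$ unless $F$ has an edge at every $y\in I$. In particular $c_\emptyset=0$, which settles the case $H=\emptyset$. Otherwise, $\Lambda$ vanishes on the term $F=H$ by definition. If $F\subsetneq H$ and $c_F\neq0$, then $I$ is deficient in $F$, and $\prod_{e\in F}t^H_e$ vanishes whenever some $y\in I$ beats all its neighbors in $F$. By induction, $\Lambda$ vanishes on this term as well. This proves the claim.

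If $|S|<m/2$, then $A\setminus S$ is deficient in $H_S$, and the claim gives $\Lambda(g_S)=0$. On the other hand, $\sum_S g_S=1$ and hence $\sum_S\Lambda(g_S)=1$. So $g_S$ is nonzero for some $S$ with $|S|\ge m/2$.
\end{proof}

\begin{proposition}\label{pro:tight}
For all $m$ and $n$, there are an anonymous, set-monotonic, Condorcet-inclusive SCF of size $\lceil m/2\rceil$ and an anonymous, set-monotonic Condorcet extension of size at most $\lceil m/2\rceil+1$.
\end{proposition}
\begin{proof}
Fix a partition of $A$ into pairs and at most one singleton. Let $f_1(R)$ contain the singleton, if any, and from each pair the earliest member that weakly beats its partner. A Condorcet winner is always chosen, and weakening the loser of a pair does not change the winner of any pair. So $f_1$ has the required properties.

Define $f_2(R)$ as follows. If there is a Condorcet winner, choose it alone. Otherwise, choose $f_1(R)$, and if some $c\in f_1(R)$ beats all other members of $f_1(R)$, add the earliest alternative that weakly beats $c$. Thus, in the absence of a Condorcet winner, every alternative is weakly beaten by some member of $f_2(R)$.

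Now weaken an alternative $z\notin f_2(R)$. If there was a Condorcet winner, it remains one. If not, every alternative is still weakly beaten by a member of $f_2(R)$, so no Condorcet winner arises. The set $f_1(R)$ and the comparisons within it are unchanged. If $c$ exists, the set of alternatives that weakly beat $c$ can at most lose $z$, which was not its earliest member. Hence $f_2$ is set-monotonic.
\end{proof}

We now turn to arbitrary SCFs. Given a profile and a set $S$, call $y\notin S$ \emph{$d$-opposed by $S$} if at least $d$ agents prefer some member of $S$ to $y$. The member may vary with the agent. Let
\[
d(m)=2^{M+1}M!,\qquad\text{where }M=\tbinom m2.
\]

\begin{theorem}\label{thm:general}
For every $n$ and every SCF $f$ that satisfies IUA, there is a profile $R$ at which at most $|f(R)|$ unchosen alternatives are $d(m)$-opposed by $f(R)$. This remains true if empty choice sets are allowed.
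\end{theorem}

The proof of Theorem~\ref{thm:cond} used that the edges of a tournament can be oriented independently. This is false for the pairs of a ranking. We compensate by allowing a bounded number of exceptional agents, and keep track of them with polynomials.

Let $\PP=\RR[X_r: r\in\LL]$, and let $W\subseteq\PP$ be the space of linear forms. A monomial $X_{r_1}\cdots X_{r_n}$ stands for a profile up to the order of the agents. A homogeneous polynomial of degree $n$ is thus a signed measure on such profiles. Its \emph{mass} is the sum of its coefficients.

For a pair $e$, let $Q_e$ be the ideal generated by the differences $X_r-X_{r'}$, where the members of $e$ are adjacent in $r$ and $r'$ arises by swapping them. All elements of $Q_e$ have mass zero. For a graph $H$, let
\[
J_H=\sum_{e\notin H}Q_e\qquad\text{and}\qquad K_H=J_H\cap W.
\]
Call two rankings \emph{$H$-equivalent} if they agree on all edges of $H$. This holds if and only if they are connected by adjacent swaps of pairs outside $H$. Hence $\PP/J_H$ is the polynomial ring with one variable for each $H$-equivalence class.

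For $y\in A$, let $T_y\subseteq W$ be the span of the variables $X_r$ such that $r$ top-ranks $y$. Let $F_y(D)$ be the span of all monomials in which fewer than $D$ factors fail to top-rank $y$. Writing $W^j$ for the forms of degree $j$ and $\RR[U]$ for the subalgebra generated by $U$, we have $F_y(D)=\sum_{j<D}W^j\,\RR[T_y]$. For all $C,D\ge1$ and all graphs $H$,
\begin{equation}\label{eq:sandwich}
F_y(D)\;\subseteq\;\sum_{j<D}W^j\,\RR[T_y+K_H]\;\subseteq\;F_y(D+C)+J_H^C.
\end{equation}
The second inclusion follows by multiplying out: each resulting product has either fewer than $C$ factors from $K_H$ or lies in $J_H^C$.

We use one fact from commutative algebra. If $I_1,\dots,I_t$ are nonzero ideals of a polynomial ring over a field, each generated by linear forms, then $I_1\cdots I_t=\bigcap_B(\sum_{j\in B}I_j)^{|B|}$, where $B$ ranges over the nonempty subsets of $\{1,\dots,t\}$ \citep[Lemma~3.2]{CoHe03}. Consequently,
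\begin{equation}\label{eq:ch}
I_1^t\cap\dots\cap I_t^t\;\subseteq\;I_1\cdots I_t.
\end{equation}

\begin{lemma}\label{lem:design}
For every $n$, there is a homogeneous polynomial $\mu$ of degree $n$ and mass one such that $\mu\in\sum_{y\in I}F_y(d(m))+J_H$ for every graph $H$ and every set $I$ that is deficient in~$H$.
\end{lemma}
\begin{proof}
For $0\le\ell\le M$, let $C_\ell=2^{M-\ell}M!/\ell!$ and $D_\ell=C_0+\dots+C_\ell$. Then $C_{\ell-1}=2\ell C_\ell$, $C_M=1$, and $D_M\le 2C_0=d(m)$. By induction on $\ell$, we construct a homogeneous polynomial $\mu_\ell$ of degree $n$ and mass one such that
\begin{equation}\label{eq:ind}
\mu_\ell\in\sum_{y\in I}F_y(D_\ell)+J_H^{C_\ell}\qquad\text{whenever $|H|\le\ell$ and $I$ is deficient in $H$.}
\end{equation}
The lemma then holds with $\mu=\mu_M$.

Let $\mu_0$ be any monomial of degree $n$. Since $W=T_y+K_\emptyset$ for every $y$, multiplying out shows that $\PP=F_y(C_0)+J_\emptyset^{C_0}$. So \eqref{eq:ind} holds for $\ell=0$.

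Let $\ell\ge1$, and write $C=C_\ell$ and $D=D_{\ell-1}$. For each graph $H$ with $\ell$ edges, we will find a homogeneous polynomial $\nu_H$ of degree $n$ such that
\begin{equation}\label{eq:nu}
\nu_H\in\prod_{e\in H}Q_e^{C}\qquad\text{and}\qquad
\mu_{\ell-1}-\nu_H\in\sum_{y\in I}F_y(D+C)+J_H^{C}
\end{equation}
for all $I$ that are deficient in $H$. This suffices. Each $\nu_H$ has mass zero. Every graph $H'\ne H$ with at most $\ell$ edges misses an edge of $H$, so $\nu_H\in J_{H'}^C$. Since $C_\ell\le C_{\ell-1}$ and $D_\ell=D+C$, the polynomial $\mu_\ell=\mu_{\ell-1}-\sum_{|H|=\ell}\nu_H$ satisfies \eqref{eq:ind}.

Fix $H$ with $\ell$ edges. If $H$ has no deficient set, let $\nu_H=0$. Otherwise, we proceed in three steps.

\emph{Step 1: a grading.} For $y\in A$, let $Z_y\colon W\to W$ be the linear map that sends $X_r$ to $X_{r'}$, where $r'$ arises from $r$ by moving $y$ to the top. It is a projection onto $T_y$. It maps $K_{H'}$ into itself for every graph $H'$, since it preserves $H'$-equivalence. Moving $y$ and $z$ to the top in the two possible orders yields rankings that disagree only on $\{y,z\}$. By Lemma~\ref{lem:ker}, the maps $Z_y$ with $y\in\ker(H)$ therefore induce commuting projections on $W/K_H$.

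Choose a basis of $W$ that consists of a basis of $K_H$ and representatives of a common eigenbasis of these projections. Give a basis vector \emph{$y$-degree} one if it is a representative whose class is annihilated by $Z_y$, and $y$-degree zero otherwise. This makes $\PP$ a ring graded by multidegrees $a=(a_y)_{y\in\ker(H)}$, compatibly with the ordinary degree. The grading has two properties.
\begin{enumerate}
\item[(a)] The basis vectors of $y$-degree zero span $T_y+K_H$. Hence the sum $E_y$ of all components of $\PP$ with $a_y<D$ is the middle term of \eqref{eq:sandwich}.
\item[(b)] For $e\in H$, the ideal $J_{H-e}$ and all its powers are graded. Indeed, $K_{H-e}$ contains $K_H$, and $K_{H-e}/K_H$ is invariant under all $Z_y$. So $K_{H-e}$ is spanned by linear forms that are homogeneous for the grading.
\end{enumerate}

\emph{Step 2: the part to be removed.} Call a multidegree $a$ \emph{bad} if there is a minimal deficient set $I$ of $H$ with $a_y\ge D$ for all $y\in I$. Let $\beta$ be the sum of the components of $\mu_{\ell-1}$ with bad multidegrees. By construction,
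\begin{equation}\label{eq:good}
\mu_{\ell-1}-\beta\in\sum_{y\in I}E_y
\end{equation}
for every minimal deficient set $I$ of $H$.

Let $a$ be bad, with witness $I$, and let $e\in H$. As $I$ is deficient in $H-e$, the induction hypothesis and \eqref{eq:sandwich} give $\mu_{\ell-1}\in\sum_{y\in I}E_y+J_{H-e}^{2\ell C}$. Elements of $\sum_{y\in I}E_y$ have no component of multidegree $a$. By (b), the component of $\mu_{\ell-1}$ of multidegree $a$ thus lies in $J_{H-e}^{2\ell C}$. Summing over all bad $a$, we get $\beta\in J_{H-e}^{2\ell C}$ for every $e\in H$.

\emph{Step 3: the correction.} Apply \eqref{eq:ch} to the list of $2\ell C$ ideals in which each $J_{H-e}=J_H+Q_e$ appears $2C$ times. This yields
\[
\beta\in\prod_{e\in H}(J_H+Q_e)^{2C}\subseteq\prod_{e\in H}\bigl(J_H^C+Q_e^C\bigr)\subseteq J_H^C+\prod_{e\in H}Q_e^C.
\]
So there is $\nu_H\in\prod_{e\in H}Q_e^C$ with $\beta-\nu_H\in J_H^C$. We may take $\nu_H$ homogeneous of degree $n$, since both ideals are homogeneous for the ordinary degree. Now \eqref{eq:good} and \eqref{eq:sandwich} give \eqref{eq:nu} for all minimal deficient sets, and hence for all deficient sets.
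\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For $S\subseteq A$, define a linear functional $\gamma_S$ on the forms of degree $n$ by letting $\gamma_S(X_{r_1}\cdots X_{r_n})$ be the fraction of permutations $\pi$ of $N$ with $f(r_{\pi(1)},\dots,r_{\pi(n)})=S$. The sum of these functionals is the mass. Hence $\gamma_S(\mu)\ne0$ for some $S$, where $\mu$ is given by Lemma~\ref{lem:design}.

By IUA, the value of $\gamma_S$ on a monomial depends only on the $H_S$-equivalence classes of its factors. So $\gamma_S$ is well defined on the forms of degree $n$ in $\PP/J_{H_S}$. Let $\bar\mu$ be the image of $\mu$ in this polynomial ring. Some monomial $\omega$ has a nonzero coefficient in $\bar\mu$ and satisfies $\gamma_S(\omega)\ne0$. Thus $\omega$ is the image of a profile $R$ with $f(R)=S$.

Let $I$ be the set of alternatives that are $d(m)$-opposed by $S$ at $R$, and suppose that $|I|>|S|$. Then $I$ is deficient in $H_S$. By Lemma~\ref{lem:design}, $\bar\mu$ is a linear combination of monomials in each of which, for some $y\in I$, fewer than $d(m)$ factors rank a member of $S$ above $y$. The monomial $\omega$ is not of this kind, a contradiction.
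\end{proof}

The first corollary shows that a group version of the no-veto-power condition of \citet{Mask99} fails below the threshold of one half.

\begin{corollary}\label{cor:veto}
Let $f$ satisfy IUA and have size at most $k$, and let $m\ge2k+1$. Then there is a profile at which some unchosen alternative is top-ranked by all but fewer than $d(2k+1)$ agents.

Consequently, if $q<1$ and $n\ge d(m)/(1-q)$, every SCF that satisfies IUA and never discards an alternative top-ranked by at least $qn$ agents has size at least $\lceil m/2\rceil$.
\end{corollary}
\begin{proof}
Fix $A'\subseteq A$ with $|A'|=2k+1$. Extend each profile $R$ on $A'$ to a profile $R^+$ on $A$ by appending the other alternatives at the bottom in a fixed order. The map $R\mapsto f(R^+)\cap A'$ satisfies IUA. Take a profile $R$ as in Theorem~\ref{thm:general} for this map. At least $k+1$ members of $A'$ are unchosen, and at most $k$ of them are $d(2k+1)$-opposed. So for some $y\in A'\setminus f(R^+)$, all but fewer than $d(2k+1)$ agents rank $y$ above all of $f(R^+)$. When these agents move $y$ to the top, it passes only unchosen alternatives, and by IUA it remains unchosen. The second statement follows because $n-d(2k+1)\ge n-d(m)\ge qn$.
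\end{proof}

The rule $f_1$ from Proposition~\ref{pro:tight} never discards an alternative that is top-ranked by a majority. Hence the first statement is false for $m=2k$ and large $n$, however $d(2k+1)$ is chosen, and the second is tight for every $q\in(1/2,1)$.

A linear bound also follows from standard axioms that say nothing about majorities.

\begin{corollary}\label{cor:anon}
If $n\ge m^2d(m)$, every anonymous, Pareto-optimal, and set-monotonic SCF has size at least $m/3$.
\end{corollary}
\begin{proof}
Suppose $f$ has size $k$ with $m\ge3k+1$. Take $R$ as in Theorem~\ref{thm:general} and let $S=f(R)$. There is a set $Y$ of $k+1$ unchosen alternatives that are not $d(m)$-opposed by $S$. Let $G$ be a set of exactly $(k+1)d(m)$ agents that includes everyone who prefers some member of $S$ to some member of $Y$.

Since $n\ge(k+1)|G|$, there is a profile $R^1$ in which all agents rank $Y$ above $A\setminus Y$ and each member of $Y$ is top-ranked by at least $|G|$ agents. Pareto-optimality gives $f(R^1)\subseteq Y$, and some $z\in Y$ is unchosen. By anonymity, we may assume that all agents in $G$ top-rank $z$.

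Define $R^2$ as follows. Each agent $i$ orders $Y$ as in $R^1_i$ and orders $S$ as in $R_i$. Agents in $G$ place $S$ directly below $z$, and the other agents place $S$ directly below all of $Y$. The remaining alternatives come last. All agents prefer $z$ to every alternative outside $Y$, so $f(R^2)\subseteq Y$. Applying \eqref{eq:mono} from $R^2$ to $R^1$ gives $f(R^2)=f(R^1)$.

Let $R^3$ arise from $R^2$ by letting the agents in $G$ move $z$ directly below $S$. As $z$ is unchosen, $f(R^3)=f(R^1)\subseteq Y$. But in $R^3$ every member of $S$ is ranked above everything it was ranked above in $R$. So \eqref{eq:mono} gives $f(R^3)=S$, which is disjoint from $Y$, a contradiction.
\end{proof}

Six remarks on the scope of these results follow.

\begin{remark}[Minimal Kelly-strategyproof SCFs]
An SCF $f'$ \emph{refines} $f$ if $f'(R)\subseteq f(R)$ for all $R$. \citet{Bran15} obtains further Kelly-strategyproof SCFs, such as the uncovered set, from the fact that they have set-monotonic refinements. This method cannot reach all of them. Let $m\ge17$ and let $n$ be as in Theorem~\ref{thm:cond}. The SCF in Theorem~\ref{thm:kelly}(i) has size below $m/2$, and all its refinements are Condorcet extensions. So none of them satisfies IUA. In particular, this applies to its inclusion-minimal Kelly-strategyproof refinements.
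\end{remark}

\begin{remark}[Weaker monotonicity]
For the generalized strategyproofness of \citet{Nehr00}, \citet{Bran15} notes that one may allow the choice set to shrink when an unchosen alternative is weakened. This does not affect the two theorems. Swapping two adjacent unchosen alternatives and swapping them back yields inclusions in both directions, so the weaker condition still implies IUA.
\end{remark}

\begin{remark}[Comprehensive domains]
The proof of Theorem~\ref{thm:cond} only evaluates $f$ at the profiles $R(T)$. These lie in a domain in which each agent may report any linear extension of a fixed partial order that leaves only disjoint pairs undecided. Such domains are comprehensive in the sense of \citet{Bran15}, and the bound already holds there.
\end{remark}

\begin{remark}[Few agents]
Under IUA alone, Theorem~\ref{thm:cond} needs $n\ge m^{1/2-o(1)}$, because the following Condorcet-inclusive SCF has size $O(n^2\log m)$. Start with $U=A$ and repeat until $U$ is empty. Let $u=|U|$. From each agent's ranking of $U$, choose every $\lceil u/(4n)\rceil$-th alternative. These at most $4n$ alternatives cut the rest of the ranking into intervals of fewer than $u/(4n)$ alternatives. Each member of $U$ shares an interval with fewer than $u/4$ others. Its majority comparisons with all remaining members of $U$ are revealed by comparisons that involve chosen alternatives. So some member is revealed to weakly beat at least $(3u/4-1)/2$ others. Choose the earliest such member, and delete it from $U$ along with those it is revealed to weakly beat. Each round deletes at least $3u/8$ alternatives. The procedure only reads comparisons that involve chosen alternatives, and hence satisfies IUA. We make no claim that it is set-monotonic.
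\end{remark}

\begin{remark}[Average size]
Theorem~\ref{thm:cond} has no average-case counterpart under the same assumptions. Choose the earliest alternative, and then keep adding the earliest alternative that beats all those chosen so far, until there is none. This SCF is set-monotonic and Condorcet-inclusive. Its choice set is transitive in the majority relation. By a union bound, it thus has $O(\log m)$ members in almost all tournaments.
\end{remark}

\begin{remark}[Remaining gaps]
For Condorcet extensions, our bounds differ by one alternative. The rules in Proposition~\ref{pro:tight} are not Pareto-optimal, and we have not determined the optimal size under Pareto-optimality. Finally, the rule that returns the top choices of $k$ fixed agents shows that $d(2k+1)$ in Corollary~\ref{cor:veto} cannot be replaced by any integer below $k+1$. For set-monotonic SCFs and $k=1$, the theorem of \citet{MuSa77} shows that $k+1$ suffices. We do not know whether it suffices in general.
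\end{remark}

\appendix

\section{Appendix}

Agent $i$ \emph{Kelly-prefers} a set $X$ to a set $Y$ if $X\ne Y$ and $x\mathrel{P_i}y$ for all distinct $x\in X$ and $y\in Y$. This forces $|X\cap Y|\le1$. An SCF is \emph{Kelly-strategyproof} if no agent can obtain a Kelly-preferred choice set by changing his ranking. We show that the optimal size of a Kelly-strategyproof Condorcet extension is logarithmic for large odd $n$. The proof uses the classical bounds on dominating sets in tournaments \citep{Erdo63} and the observation of \citet{Bran15} that overlapping choice sets are incomparable.

\begin{theorem}\label{thm:kelly}
Let $m\ge3$.
\begin{enumerate}
\item[(i)] For every $n\ge3$, there is an anonymous, Pareto-optimal, and Kelly-strategyproof Condorcet extension of size at most $\log_2(m+1)+4$.
\item[(ii)] For odd $n\ge3m$, every Kelly-strategyproof Condorcet extension has size greater than $\log_2m-2\log_2\log_2m$.
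\end{enumerate}
\end{theorem}
\begin{proof}
(i) If $R$ has a Condorcet winner, choose it alone. Otherwise, let $f(R)=X(R)\cup B(R)$. Here $B(R)$ consists of the three earliest alternatives that are top-ranked by some agent, or of all such alternatives if there are fewer than three.

To define $X(R)$, start with the set $U$ of Pareto-optimal alternatives. Repeatedly pick the earliest member of $U$ that weakly beats at least $(|U|-1)/2$ others in $U$, and delete it together with all members it weakly beats. Each step at least halves $|U|+1$, so $U$ is empty after at most $\log_2(m+1)$ picks. The last pick is not a Condorcet winner, so some alternative weakly beats it. Passing to a Pareto improvement if necessary, some Pareto-optimal alternative does. Let $X(R)$ consist of the earliest such alternative and all picks.

Each pick other than the last is beaten by the next one. Hence every Pareto-optimal alternative is weakly beaten by a member of $X(R)$. Every other alternative is Pareto-dominated by a Pareto-optimal one, and is therefore weakly beaten by a member of $X(R)$ as well. It follows that, at every profile,
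\begin{equation}\label{eq:dom}
\text{every alternative that is not a Condorcet winner is weakly beaten by a member of $f(R)$.}
\end{equation}
The SCF $f$ is anonymous and Pareto-optimal and has the stated size.

Suppose that $R$ and $R'$ differ only for agent $i$, who Kelly-prefers $f(R')$ to $f(R)$ according to $R_i$. There are three cases.

If $R$ has a Condorcet winner $c$, then $c$ is not one in $R'$. By \eqref{eq:dom}, some $x\in f(R')$ weakly beats $c$ in $R'$. Since $x\mathrel{P_i}c$, it also weakly beats $c$ in $R$, a contradiction.

If $R'$ has a Condorcet winner $c$, then some $x\in f(R)$ weakly beats $c$ in $R$. Since $c\mathrel{P_i}x$, it also weakly beats $c$ in $R'$, a contradiction.

If neither profile has a Condorcet winner, the agents other than $i$ top-rank at least two different alternatives, because $n-1>n/2$. The two earliest of these lie in both $B(R)$ and $B(R')$. So $|f(R)\cap f(R')|\ge2$, a contradiction.

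(ii) Let $k=\lfloor\log_2m-2\log_2\log_2m\rfloor$. We may assume $k\ge1$. In a uniformly random tournament, the probability that for some $k$-set no outside alternative beats all its members is at most
\[
\tbinom mk(1-2^{-k})^{m-k}\le\exp\bigl(k\ln m-(m-k)2^{-k}\bigr)\le\exp\bigl((\ln2-1)(\log_2m)^2+\tfrac12\bigr)<1.
\]
So there is a tournament $T$ in which every set of at most $k$ alternatives is beaten entirely by an outside alternative. Realize $T$ with all margins equal to one by $h=n-2m$ agents, as in the proof of Theorem~\ref{thm:cond}. For each $y\in A$, add two agents. The first ranks the alternatives that beat $y$, then $y$, and then the alternatives beaten by $y$. The second has the opposite ranking. Call this profile $R$. Its margins are unchanged.

If a Condorcet extension $f$ had $|f(R)|\le k$, some $y\notin f(R)$ would beat all of $f(R)$. The first agent added for $y$ prefers $y$ to all members of $f(R)$. By moving $y$ to the top, he makes it the Condorcet winner and obtains $\{y\}$. Hence $f$ is not Kelly-strategyproof.
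\end{proof}

\begin{thebibliography}{99}

\bibitem[Beame et~al.(1998)]{BCEIP98}
P.~Beame, S.~Cook, J.~Edmonds, R.~Impagliazzo, and T.~Pitassi.
The relative complexity of NP search problems.
\emph{Journal of Computer and System Sciences}, 57:3--19, 1998.

\bibitem[Brandt(2015)]{Bran15}
F.~Brandt.
Set-monotonicity implies Kelly-strategyproofness.
\emph{Social Choice and Welfare}, 45:793--804, 2015. arXiv:1005.4877.

\bibitem[Brandt(2026)]{Bran26}
F.~Brandt.
The bipartisan set is the most discriminating stable tournament solution.
arXiv:2612.25125, 2026.

\bibitem[Brandt and Geist(2016)]{BrGe16}
F.~Brandt and C.~Geist.
Finding strategyproof social choice functions via SAT solving.
\emph{Journal of Artificial Intelligence Research}, 55:565--602, 2016.

\bibitem[Brandt et~al.(2018)]{BBSS18}
F.~Brandt, M.~Brill, H.~G. Seedig, and W.~Suksompong.
On the structure of stable tournament solutions.
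\emph{Economic Theory}, 65:483--507, 2018.

\bibitem[Brandt et~al.(2022)]{BBL22}
F.~Brandt, M.~Bullinger, and P.~Lederer.
On the indecisiveness of Kelly-strategyproof social choice functions.
\emph{Journal of Artificial Intelligence Research}, 73:1093--1130, 2022.

\bibitem[Campbell and Kelly(2000)]{CaKe00}
D.~E. Campbell and J.~S. Kelly.
A trade-off result for preference revelation.
\emph{Journal of Mathematical Economics}, 34:129--141, 2000.

\bibitem[Conca and Herzog(2003)]{CoHe03}
A.~Conca and J.~Herzog.
Castelnuovo--Mumford regularity of products of ideals.
\emph{Collectanea Mathematica}, 54:137--152, 2003. arXiv:math/0210065.

\bibitem[Duggan and Schwartz(2000)]{DuSc00}
J.~Duggan and T.~Schwartz.
Strategic manipulability without resoluteness or shared beliefs: Gibbard--Satterthwaite generalized.
\emph{Social Choice and Welfare}, 17:85--93, 2000.

\bibitem[Elkind et~al.(2015)]{ELS15}
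E.~Elkind, J.~Lang, and A.~Saffidine.
Condorcet winning sets.
\emph{Social Choice and Welfare}, 44:493--517, 2015.

\bibitem[Erd\H{o}s(1963)]{Erdo63}
P.~Erd\H{o}s.
On a problem in graph theory.
\emph{The Mathematical Gazette}, 47:220--223, 1963.

\bibitem[Gibbard(1973)]{Gibb73}
A.~Gibbard.
Manipulation of voting schemes: A general result.
\emph{Econometrica}, 41:587--601, 1973.

\bibitem[Kelly(1977)]{Kell77}
J.~S. Kelly.
Strategy-proofness and social choice functions without singlevaluedness.
\emph{Econometrica}, 45:439--446, 1977.

\bibitem[Laslier(1997)]{Lasl97}
J.-F. Laslier.
\emph{Tournament Solutions and Majority Voting}. Springer, 1997.

\bibitem[Levit and Mandrescu(2013)]{LeMa13}
V.~E. Levit and E.~Mandrescu.
On the structure of the minimum critical independent set of a graph.
\emph{Discrete Mathematics}, 313:605--610, 2013. Numbering as in arXiv:1102.1859.

\bibitem[Maskin(1999)]{Mask99}
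E.~Maskin.
Nash equilibrium and welfare optimality.
\emph{Review of Economic Studies}, 66:23--38, 1999.

\bibitem[McGarvey(1953)]{McGa53}
D.~C. McGarvey.
A theorem on the construction of voting paradoxes.
\emph{Econometrica}, 21:608--610, 1953.

\bibitem[Muller and Satterthwaite(1977)]{MuSa77}
E.~Muller and M.~A. Satterthwaite.
The equivalence of strong positive association and strategy-proofness.
\emph{Journal of Economic Theory}, 14:412--418, 1977.

\bibitem[Nehring(2000)]{Nehr00}
K.~Nehring.
Monotonicity implies generalized strategy-proofness for correspondences.
\emph{Social Choice and Welfare}, 17:367--375, 2000.

\bibitem[Peters and Lackner(2020)]{PeLa20}
D.~Peters and M.~Lackner.
Preferences single-peaked on a circle.
\emph{Journal of Artificial Intelligence Research}, 68:463--502, 2020.

\bibitem[Razborov(1998)]{Razb98}
A.~A. Razborov.
Lower bounds for the polynomial calculus.
\emph{Computational Complexity}, 7:291--324, 1998.

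\bibitem[Satterthwaite(1975)]{Satt75}
M.~A. Satterthwaite.
Strategy-proofness and Arrow's conditions: Existence and correspondence theorems for voting procedures and social welfare functions.
\emph{Journal of Economic Theory}, 10:187--217, 1975.

\end{thebibliography}

\end{document}
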